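# Confident Decoding Above Capacity: How Much Can Be Gained by Rescuing a Late First Codeword

Claude

*Autonomous unpublished manuscript*

**Abstract.** Above capacity a decoder is rarely correct, but its soft output can reveal when it is. For random codebooks, a decoding is reliable if the rank of its noise sequence lies below a threshold. Struss, Médard and Duffy recently showed that a decoding beyond the threshold can be rescued by a sufficiently late second codeword. Here we determine how much any codebook can gain from decodings beyond the threshold. We do so by finding the optimal exponent of the probability that the posterior of the transmitted codeword exceeds a fixed level.

For every binary-input memoryless channel with finitely many outputs and positive transition probabilities, we give a single-letter formula for this exponent, valid at all rates but at most one. On the binary symmetric channel, no code improves on the exponent of the first-rank test between capacity and an explicit critical rate. From there up to one minus the min-entropy of the noise, nonlinear codes do strictly better, and they keep a finite exponent on a further interval of rates.

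Linear codes gain nothing. On every binary-input memoryless symmetric channel, with hard or soft decisions, we prove that no linear code beats the random-coding exponent of confident decoding.

## I. Introduction

Suppose that a word $X^n$ is drawn uniformly from a codebook $\mathcal C_n\subset\mathbb F_2^n$ of size $2^k$ and sent over a memoryless channel $W$ with output $Y^n$. The blockwise soft output (SO) of the transmitted word is its posterior probability,

$$S:=\frac{W(Y^n|X^n)}{\sum_{c^n\in\mathcal C_n}W(Y^n|c^n)} .$$

Fix $\eta\in(1/2,1)$ and call the decoding *confident* if $S\ge\eta$. This means that the first entry of the maximum likelihood list is correct and has SO at least $\eta$.

Take the binary symmetric channel (BSC) with crossover probability $0<p<1/2$, and write $H_{\min}=-\log(1-p)$. Let the rate satisfy $1-h(p)<R<1-H_{\min}$, where $h$ is binary entropy. Rank the noise sequences by likelihood, and let the first list entry have rank $2^{ny_1}$. For a random codebook, that entry is asymptotically correct if $y_1<y^*$ and incorrect if $y_1>y^*$ [1], [2], where

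$$y^*=h(w^*),\qquad w^*=\frac{1-R+\log(1-p)}{\log((1-p)/p)} .$$

The probability that the noise has rank below $2^{ny^*}$ decays with exponent

$$E_{\rm r}(R)=d(w^*\Vert p),\tag{1}$$

where $d$ is binary relative entropy. This is the benchmark set by the first rank. For $R>1-H_{\min}$ no first rank is early enough, and $E_{\rm r}(R)=\infty$.

Struss, Médard and Duffy [1] showed that an entry with $y_1>y^*$ can still be asymptotically correct, conditioned on a late second entry. Their result concerns a random codebook and does not say how often this can be made to happen. For a fixed code, we call any confident decoding with $y_1>y^*$ a *rescue*. The question studied here is whether a code can make rescues frequent enough to beat eq. (1), and if so by how much.

There is a simple reason to expect a gain. A codebook can crowd most of its words into a small part of the space and spread the others thinly. When one of the thinly spread words is sent, its competitors appear later than the rate suggests. Each bit of rate removed from the thin part costs one unit of exponent, since those words are then sent less often. The trade should therefore pay once $E_{\rm r}$ has slope greater than one. The difficulty is to prove that no other arrangement does better.

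Proposition 2 proves this for all binary-input channels with finitely many outputs and positive transition probabilities. It gives the optimal exponent $E(R)$ at every rate in $(0,1)$, except possibly where $E$ becomes infinite. For the BSC, Corollary 1 identifies the critical rate $R_c$ at which rescue starts to pay. For $p=0.1$ the capacity is $0.531$, $R_c\approx0.809$ and $1-H_{\min}\approx0.848$, and the exponents are as follows.

| $R$ | First rank, $E_{\rm r}(R)$ | Best linear code | Best code, $E(R)$ |
|---|---|---|---|
| 0.70 | 0.028 | 0.028 | 0.028 |
| 0.84 | 0.135 | 0.135 | 0.126 |
| 0.88 | $\infty$ | $\infty$ | 0.166 |

The first row is the running example of [1]. The column for linear codes comes from a second converse, Proposition 3, which holds on symmetric channels for each realization of the soft information. It also shows that, on the BSC, any gain in exponent is confined to an exponentially small fraction of the messages.

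Section II reviews earlier work. Section III bounds the moments of the SO for every codebook at finite blocklength. Section IV constructs codes that meet these bounds in the exponent. Section V treats binary linear codes, and Section VI concludes.

## II. Background

Thresholding the posterior is Forney's optimal rule for decoding with erasures [3], whose exact random-coding exponents were found by Somekh-Baruch and Merhav [4]. Soft-Output Guessing Random Additive Noise Decoding [5] estimates the posterior from a list. The threshold $y^*$ is due to Duffy, Li and Médard [2]. Médard and Duffy [6], [7] showed that an eavesdropper operating above capacity can confidently decode some transmissions. Ji, Regula and Wilde [8] determined assisted capacities when errors are conditioned on a conclusive outcome.

Without a confidence requirement, the optimal exponent of correct decoding above capacity was found by Arimoto [9] and by Dueck and Körner [10]. Joudeh and Tan [11] recently characterized its linear part. That exponent is a lower bound on $E(R)$, and it is the best converse for all codes that we know of. On the BSC it equals $d(h^{-1}(1-R)\Vert p)$, which is strictly below eq. (1). Part of our BSC formula has the same form as Hayashi's exponent for universal hashing [12]. Hassani, Kudekar, Mondelli and Urbanke [13] prove sharp bounds on a different functional of the posterior of a linear code, Arimoto's conditional entropy.

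Several of our methods have classical sources. Lemmas 2 and 5 follow the pattern of Borell's reverse hypercontractivity [14], in which a one-coordinate inequality is extended by induction. The role of crowded sets in such inequalities is familiar from [15]. Padding a code at unit cost in the exponent comes from [10]. Here the padding must also leave the posterior intact, which limits how much can be added. The interpolation that ends the proof of Proposition 2 resembles an argument of Csiszár [16], also used in [11].

## III. Soft Output for Arbitrary Codebooks

The main result of this section is Proposition 1, a single-letter bound on the moments of $S$. We write $\log$ for the base-2 logarithm and $\ln$ for the natural one. The following holds throughout Sections III and IV.

**Assumption 1.** The channel is memoryless, has input alphabet $\mathbb F_2$ and a finite output alphabet $\mathcal Y$, and satisfies $W(y|x)>0$ for all $x,y$.

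Kernels and weights on letters are extended to words by taking products. For a kernel $K$ and a function $f$ on inputs, put $Kf(y)=\sum_xK(y|x)f(x)$. Let $W_a(y|x)=W(y|x)^a$, and let $\|g\|_r=(\sum_xg(x)^r)^{1/r}$ for any $r>0$. If $f$ is the indicator of $\mathcal C_n$, then for $s>0$,

$$\eta^sP(S\ge\eta)\le\mathbb E[S^s]=2^{-k}\sum_{y^n}\frac{W_{1+s}f(y^n)}{(Wf(y^n))^s}.\tag{2}$$

We need two auxiliary statements about such sums of ratios. Fix $a>1$, a positive weight $\xi$ on $\mathbb F_2$ and a positive weight $u$ on $\mathcal Y$. Set $K(y|x)=\xi(x)W(y|x)^a$ and

$$\Phi_u(\lambda)=\sum_yu(y)\frac{K\lambda(y)}{W\lambda(y)},\qquad \lambda\in[0,\infty)^2\setminus\{0\}.$$

Call a probability vector $\lambda$ *stationary* if both partial derivatives of $\Phi_u$ at $\lambda$ are at most zero. Since $\Phi_u$ is invariant under scaling, a maximizing probability vector exists and is stationary.

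**Lemma 1.** *Let $\lambda$ be stationary, $g\in(0,\infty)^2$ and $t\ge0$. There is a finitely supported random pair $(b,\tilde X)\in(0,\infty)^2\times\mathbb F_2$ such that*

$$\sum_yu(y)\frac{KA'(y)}{WA(y)}\left(\frac{Wg(y)}{W(gB)(y)}\right)^t\le\Phi_u(\lambda)\,\mathbb E\left[\frac{b\cdot A'}{b\cdot A}\,B(\tilde X)^{-t}\right]\tag{3}$$

*for all $A,A'\in[0,\infty)^2$ with $A\ne0$ and all $B\in(0,\infty)^2$. Here $gB$ is the entrywise product. In particular, $\lambda$ maximizes $\Phi_u$.*

*Proof.* The idea is to erase the output at random so that averaging twice turns the sharpened kernel $K$ into $W$. Relabel the inputs so that $\lambda(0)>0$, and define

$$\pi(y)=\frac{u(y)K\lambda(y)}{\Phi_u(\lambda)W\lambda(y)},\qquad m(y)=\frac{K(y|1)}{K\lambda(y)},\qquad \hat m(y)=\frac{W(y|1)}{W\lambda(y)} .$$

The derivative of $\Phi_u$ with respect to $\lambda(1)$ is $\Phi_u(\lambda)\,\mathbb E_\pi[m-\hat m]$. If $\lambda(1)>0$, it vanishes by stationarity and Euler's identity. If $\lambda(1)=0$, increase $\xi(1)$ until it vanishes. This changes neither $\pi$ nor $\Phi_u(\lambda)$, and can only increase the left side of eq. (3). We may thus assume

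$$\mathbb E_\pi[m-\hat m]=0.\tag{4}$$

Let $\ell=\ell(y)=W(y|1)/W(y|0)$ and $\chi(z)=z/(\lambda(0)+\lambda(1)z)$. Then $\hat m=\chi(\ell)$ and $m=\chi(\ell^a\xi(1)/\xi(0))$. The two arguments of $\chi$ agree at exactly one positive value $\ell_*$. Put $c=\chi(\ell_*)$.

Let $\gamma(x|y)=g(x)W(y|x)/Wg(y)$. Then $\gamma(1|y)$ is an increasing function of $\ell$, whose value at $\ell_*$ we call $\gamma_*$. For $\tau\ge0$ set

$$\nu_0=c-\tau\gamma_*,\qquad\nu_1=c+\tau(1-\gamma_*),\qquad\bar\nu(y)=\sum_x\gamma(x|y)\nu_x .$$

Restrict $\tau$ to $[0,\tau_1]$, where $\tau_1$ is the first value at which $\nu_0=0$ or $\lambda(1)\nu_1=1$. Then

$$\chi^{-1}(\bar\nu)=\frac{\lambda(0)\,[g(0)\nu_0+g(1)\nu_1\ell]}{g(0)(1-\lambda(1)\nu_0)+g(1)(1-\lambda(1)\nu_1)\ell}.$$

This function of $\ell$ is non-decreasing, because $\bar\nu$ is, and it equals $\ell_*$ at $\ell_*$. Its ratio to $\ell$ is non-increasing, because all its coefficients are non-negative. It therefore lies between $\ell_*$ and $\ell$. Consequently,

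$$c\le\bar\nu\le\hat m<m\ \text{ if }\ell>\ell_*,\qquad m<\hat m\le\bar\nu\le c\ \text{ if }\ell<\ell_*,$$

and all four quantities agree if $\ell=\ell_*$. Define $e(y)=(m-\hat m)/(m-\bar\nu)$, with $e(y)=1$ if $\ell(y)=\ell_*$. Then $e(y)\in(0,1]$ is continuous in $\tau$, and

$$(1-e)m+e\bar\nu=\hat m.\tag{5}$$

We now choose $\tau$. Let $d_x(\tau)=\mathbb E_\pi[e\,\gamma(x|\cdot)(m-\nu_x)]$. By eqs. (4) and (5), $d_0+d_1=0$. At $\tau=0$,

$$d_1(0)=\mathbb E_\pi\big[(\gamma(1|\cdot)-\gamma_*)(m-\hat m)\big]\ge0,$$

since the two factors have the same sign. At $\tau_1$ there are two cases. If $\nu_0=0$, then $d_0\ge0$. If $\lambda(1)\nu_1=1$, then $m<\nu_1$ everywhere. Either way $d_1(\tau_1)\le0$. By the intermediate value theorem we may fix $\tau$ with $d_0=d_1=0$.

Draw $Y\sim\pi$. Given $Y$, draw $\tilde X\sim\gamma(\cdot|Y)$ and, independently, erase $Y$ with probability $e(Y)$. Let $V$ consist of $\tilde X$ and the possibly erased $Y$. Put

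$$\mathbf m(y)=\frac{K(y|\cdot)}{K\lambda(y)},\qquad b=\mathbb E[\mathbf m(Y)\mid V].$$

Without an erasure, $b(1)=m(Y)$. With an erasure, $b(1)=\nu_{\tilde X}$, because $d_0=d_1=0$. Hence eq. (5) gives $\mathbb E[b(1)\mid Y=y]=\hat m(y)$. As $\lambda\cdot b=1$ and $\lambda(0)>0$, it follows that

$$\mathbb E[b\mid Y=y]=\frac{W(y|\cdot)}{W\lambda(y)} .$$

The map $(z,z')\mapsto z^{-1}(z')^{-t}$ is convex on $(0,\infty)^2$, so Jensen's inequality yields

$$\frac{W\lambda(y)}{WA(y)}\left(\frac{Wg(y)}{W(gB)(y)}\right)^t\le\mathbb E\left[\frac{B(\tilde X)^{-t}}{b\cdot A}\,\Big|\,Y=y\right].$$

Multiply by $\Phi_u(\lambda)\pi(y)\,\mathbf m(y)\cdot A'=u(y)KA'(y)/W\lambda(y)$ and sum over $y$. On the right, conditioning on $V$ replaces $\mathbf m(Y)$ by $b$. This proves eq. (3). The last claim is the case $A'=A$, $B=(1,1)$. ∎

**Lemma 2.** *Let $t\ge0$ and $r>0$, and let*

$$\kappa=\max_{\lambda,g}\ \|g\|_r^t\sum_y\frac{u(y)K\lambda(y)}{W\lambda(y)\,(Wg(y))^t},$$

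*where $\lambda,g$ are probability vectors on $\mathbb F_2$. For all $n$ and all non-zero $f,g:\mathbb F_2^n\to[0,\infty)$,*

$$\sum_{y^n}\frac{u(y^n)Kf(y^n)}{Wf(y^n)\,(Wg(y^n))^t}\le\kappa^n\|g\|_r^{-t}.\tag{6}$$

*Proof.* By continuity we may take $g>0$. We use induction on $n$, the case $n=0$ being an identity.

Let $f_x,g_x$ be the restrictions of $f,g$ to words with last letter $x$. Put $\hat g(x)=\|g_x\|_r$, so that $\|\hat g\|_r=\|g\|_r$. Let $\hat u=u\,(W\hat g)^{-t}$ and let $\lambda$ maximize $\Phi_{\hat u}$. By the definition of $\kappa$, we have $\Phi_{\hat u}(\lambda)\le\kappa\|g\|_r^{-t}$.

Take $(b,\tilde X)$ from Lemma 1 for $\hat u,\lambda,\hat g$. For each $y^{n-1}$, apply eq. (3) with

$$A(x)=Wf_x(y^{n-1}),\quad A'(x)=Kf_x(y^{n-1}),\quad B(x)=Wg_x(y^{n-1})/\hat g(x).$$

Write $\tilde f=b(0)f_0+b(1)f_1$ and $\tilde g=g_{\tilde X}/\hat g(\tilde X)$. The law of $(b,\tilde X)$ does not depend on $y^{n-1}$, so the left side of eq. (6) is at most

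$$\Phi_{\hat u}(\lambda)\,\mathbb E\sum_{y^{n-1}}\frac{u(y^{n-1})K\tilde f(y^{n-1})}{W\tilde f(y^{n-1})\,(W\tilde g(y^{n-1}))^t}.$$

Since $\tilde f\neq0$ and $\|\tilde g\|_r=1$, the inner sum is at most $\kappa^{n-1}$. ∎

To state the main result of the section, define

$$F(s)=\max_\lambda\sum_x\lambda(x)\Big(\sum_y\frac{W(y|x)^{1+s}}{(W\lambda(y))^s}\Big)^{1/s},\tag{7}$$

$$\kappa(t,r)=\max_{\lambda,g}\ \|g\|_r^t\sum_y\frac{W_{2+t}\lambda(y)}{W\lambda(y)\,(Wg(y))^t}.\tag{8}$$

Both maxima are over probability vectors on $\mathbb F_2$.

**Proposition 1.** *Under Assumption 1, every codebook of size $2^k$ satisfies*

$$\mathbb E[S^s]\le2^{-ks}F(s)^{ns}\quad\text{for }0<s<1,\tag{9}$$

$$\mathbb E[S^{1+t}]\le2^{-k(1+t/r)}\kappa(t,r)^n\quad\text{for }t,r>0.\tag{10}$$

*Proof.* Let $f$ be the indicator of the codebook. Eq. (10) follows from eq. (2) and Lemma 2 with $K=W_{2+t}$, $u=1$ and $g=f$.

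For eq. (9), let $\lambda$ attain the maximum in eq. (7), and let $\phi(x)$ be the inner sum there. Choose $a=1+s$, $\xi=\phi^{(1-s)/s}$ and $u=(W\lambda)^{1-s}$. Then $\Phi_u(\lambda)=F(s)$. At $\lambda$, both $\Phi_u$ and the objective in eq. (7) have partial derivatives

$$\phi(x)^{1/s}-\sum_y\frac{W(y|x)K\lambda(y)}{(W\lambda(y))^{1+s}} .$$

That objective is invariant under scaling, so these derivatives are at most zero. By Lemma 1, $\lambda$ maximizes $\Phi_u$. Now factor

$$\frac{W(y^n|c^n)^{1+s}}{(Wf(y^n))^s}=\left[\frac{u(y^n)K(y^n|c^n)}{Wf(y^n)}\right]^s\left[\prod_{i=1}^n\frac{W(y_i|c_i)^{1+s}}{(W\lambda(y_i))^s\,\phi(c_i)}\right]^{1-s}.$$

Sum over $c^n\in\mathcal C_n$ and $y^n$. The first bracket sums to at most $F(s)^n$, by Lemma 2 with $t=0$. The second sums to $2^k$. Hölder's inequality and eq. (2) finish the proof. ∎

**Example 1 (BSC).** For symmetric noise, the bound for moments up to order one has a direct proof. Let coordinate $i$ have crossover probability $p_i\in(0,1/2)$, and put $\rho_i=1-2p_i$. Write $T_\rho$ for the channel operator. It is symmetric, and $T_\rho T_\sigma=T_{\rho\sigma}$ with the entrywise product.

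Let $f$ be the indicator of the codebook, and suppose $\rho_i\le\rho_i'\le1$. Put $\sigma_i^2=\rho_i/\rho_i'$ and $f'=T_{\rho'}f$. By Jensen's inequality and symmetry,

$$\sum_{y^n}\frac{T_{\rho'}f}{T_\rho f}=\sum_{y^n}\frac{f'}{T_\sigma T_\sigma f'}\le\sum_{y^n}f'\,T_\sigma\Big(\frac1{T_\sigma f'}\Big)=2^n.\tag{11}$$

Write $\rho_i=\tanh\beta_i$. Then $W_{1+s}=Z_sT_{\rho'}$, where

$$\rho_i'=\tanh((1+s)\beta_i),\qquad Z_s=\prod_i\big(p_i^{1+s}+(1-p_i)^{1+s}\big).\tag{12}$$

Since $\sum_{y^n}T_{\rho'}f=2^k$, eqs. (2) and (11) and Hölder's inequality give

$$\mathbb E[S^s]\le2^{s(n-k)}Z_s\qquad\text{for }0<s\le1.\tag{13}$$

Eq. (11) also turns the list-size-one decision function of [1] into a converse. Let all $p_i=p$, let $R=k/n$, and write $h(w\Vert p)=h(w)+d(w\Vert p)$. That function is

$$\Delta(h(w))=\begin{cases}1-R-h(w\Vert p),&w\le p,\\ 1-R-h(w),&p\le w\le1/2.\end{cases}$$

For every codebook and every $w=j/n\le1/2$,

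$$\mathbb E[S\mid\text{the noise has weight }j]\le(n+1)\,2^{n\Delta(h(w))}.\tag{14}$$

Indeed, the left side is the sum of the posteriors over all pairs $(c^n,y^n)$ at distance $j$, divided by $2^k\binom nj$. Also $\binom nj\ge2^{nh(w)}/(n+1)$. For $w\ge p$, bound the sum by $2^n$. For $w\le p$, eq. (11) with $\rho_i'=1-2w$ bounds it by $2^{n(1-d(w\Vert p))}$.

As $\Delta(y)<0$ for $y>y^*$, rescues at any fixed normalized rank beyond $y^*$ are exponentially rare in every code. The next section shows that they can nevertheless determine the exponent.

## IV. Shannon Theory

Let $P_n^*(R)$ be the largest value of $P(S\ge\eta)$ over codebooks with $k=\lfloor nR\rfloor$. Define

$$E(R)=\max\Big\{\sup_{0<s<1}s\,[R-\log F(s)],\ \ \sup_{t,r>0}\big[(1+t/r)R-\log\kappa(t,r)\big]\Big\}.\tag{15}$$

This function is convex and non-decreasing, and does not depend on $\eta$. Put $R_\infty=\sup\{R:E(R)<\infty\}$ and $\bar E(R)=\limsup_n-\frac1n\log P_n^*(R)$.

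### Results

We first express eq. (15) through the parameters of a construction. A *configuration* consists of a law $P$ of $(X,Y)$ on $\mathbb F_2\times\mathcal Y$ and probability vectors $\lambda,g,\mu$ on $\mathbb F_2$, with $\lambda,g>0$. Its parameters are

$$D=\mathbb E_P\log\frac{P(Y|X)}{W(Y|X)},\qquad R_0=H(X)+\mathbb E_P\log\frac{\lambda(X)W(Y|X)}{W\lambda(Y)},$$

$$R_1=H(\mu),\qquad J=\mathbb E_P\log\frac{Wg(Y)}{W(Y|X)}-\sum_x\mu(x)\log g(x).$$

They satisfy

$$D\ge0,\qquad R_0\le H(X)\le1,\qquad R_1\le1,\qquad J\ge\log\min_{x,y}W(y|x).\tag{16}$$

**Lemma 3.** *For $0<s<1$ and $t,r>0$, the suprema over configurations satisfy*

$$\sup\,(sR_0-D)=s\log F(s),\qquad\sup\Big(R_0-D-tJ+\frac trR_1\Big)=\log\kappa(t,r).$$

*Proof.* We use the identity $\max_Q\{H(Q)+\mathbb E_Q\log v\}=\log\sum v$. Let $\phi$ be the inner sum in eq. (7). Maximizing $sR_0-D$ over $P_{Y|X}$ gives

$$s\big[H(X)+\mathbb E\log(\lambda(X)\phi(X)^{1/s})\big].$$

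Maximizing over $P_X$ and $\lambda$ proves the first claim. The second expression equals

$$H(X,Y)+\mathbb E_P\log\frac{\lambda(X)W(Y|X)^{2+t}}{W\lambda(Y)(Wg(Y))^t}+\frac tr\Big[H(\mu)+\sum_x\mu(x)\log g(x)^r\Big].$$

Maximizing over $P$ and $\mu$ gives the logarithm of the objective in eq. (8). By continuity, requiring $\lambda,g>0$ changes neither supremum. ∎

**Lemma 4.** *Let $R\in(0,1)$, and let $(D,R_0,R_1,J)$ be a convex combination of the parameters of finitely many configurations.*

1. *If $R_0>R$, then $\bar E(R)\le D$.*
2. *If $R_1>R$ and $R_1>R+J$, then $\bar E(R)\le D+\max\{R-R_0,0\}$.*

*Proof.* Split the coordinates into one block per configuration, with lengths asymptotically proportional to the weights. In each block fix a joint type tending to $P$ and a type tending to $\mu$. Let $\mathcal T$ be the set of pairs $(x^n,y^n)$ with those joint types, and let $\mathcal T_0$ be its projection to the inputs. Let $\mathcal T_1$ be the set of words with the types tending to $\mu$.

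Let $\lambda$ and $g$ now denote the product functions formed from the vectors of the blocks. Then $\lambda$ is constant on $\mathcal T_0$ and $g$ is constant on $\mathcal T_1$. The standard estimates for type classes [17, Ch. 2] give, uniformly over $(x^n,y^n)\in\mathcal T$,

$$\frac1{|\mathcal T_0|}\sum_{c^n\in\mathcal T_0}W(y^n|c^n)\le\frac{W\lambda(y^n)}{|\mathcal T_0|\,\lambda|_{\mathcal T_0}}=W(y^n|x^n)\,2^{-nR_0+o(n)},$$

$$\frac1{|\mathcal T_1|}\sum_{c^n\in\mathcal T_1}W(y^n|c^n)\le\frac{Wg(y^n)}{|\mathcal T_1|\,g|_{\mathcal T_1}}=W(y^n|x^n)\,2^{n(J-R_1)+o(n)}.$$

They also give $P((x^n,Y^n)\in\mathcal T\mid X^n=x^n)=2^{-nD+o(n)}$ for $x^n\in\mathcal T_0$.

Fix $\epsilon>0$ and put $M=\min\{2^k,\lceil2^{n(R_0-\epsilon)}\rceil\}$. For large $n$, eq. (16) gives $M\le|\mathcal T_0|$. Choose $M$ *protected* words uniformly without replacement from $\mathcal T_0$. In part 1, take $\epsilon<R_0-R$, so that $M=2^k$ and the codebook is complete. In part 2, choose the other $2^k-M$ words uniformly without replacement from the unused part of $\mathcal T_1$. Since $R_1>R$, that part has at least $|\mathcal T_1|/2\ge2^k$ elements for large $n$.

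Condition on a protected word $x^n$ being sent and on an output with $(x^n,y^n)\in\mathcal T$. The expected total likelihood of the other codewords, divided by $W(y^n|x^n)$, is at most

$$2(M-1)\,2^{-nR_0+o(n)}+2(2^k-M)\,2^{n(J-R_1)+o(n)} .$$

This tends to zero. By Markov's inequality, $S\ge\eta$ with conditional probability tending to one. The ensemble average of $P(S\ge\eta)$ is therefore at least $M2^{-k}2^{-nD+o(n)}$. Some codebook attains at least the average, and we let $\epsilon\to0$. ∎

We can now prove the main result.

**Proposition 2.** *Under Assumption 1, for every $\eta\in(1/2,1)$ and every $R\in(0,1)$ with $R\ne R_\infty$,*

$$\lim_{n\to\infty}-\frac1n\log P_n^*(R)=E(R).$$

*Proof.* By eq. (2) and Proposition 1, the limit inferior is at least $E(R)$ at every rate. This settles $R>R_\infty$. The convex function $E$ is continuous below $R_\infty$. It therefore suffices to show $\bar E(R)\le E':=E(R')$ whenever $R<R'<R_\infty$.

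As the configuration varies, consider the sets

$$\Gamma_1=\{(D-E',\ D+R'-R_0-E')\},\qquad\Gamma_2=\{(D+R'-R_0-E',\ J,\ R'-R_1)\}.$$

A strictly positive vector is proportional to $(1-s,s)$ in two dimensions and to $(1,t,t/r)$ in three. So Lemma 3 and eq. (15) give

$$\inf_{v\in\Gamma_i}\alpha\cdot v\le0\qquad\text{for every strictly positive }\alpha.\tag{17}$$

Fix $0<\epsilon<(R'-R)/2$. We claim that the convex hull of each $\Gamma_i$ contains a point with all coordinates below $\epsilon$. Otherwise, separation from that open orthant gives a probability vector $\alpha$ with $\alpha\cdot v\ge\epsilon$ on $\Gamma_i$. By eq. (16), the coordinates of $\Gamma_i$ are bounded below. Adding a small constant to each entry of $\alpha$ then contradicts eq. (17).

Let $\omega_1$ and $\omega_2$ be the convex combinations of configurations that give these two points. There are three cases.

- Suppose $R_0(\omega_1)\ge R'$. Part 1 of Lemma 4 gives $\bar E(R)\le D(\omega_1)<E'+\epsilon$.
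- Suppose $R_0(\omega_2)\le R'$. For $\omega_2$ we have $J<\epsilon$ and $R_1>R'-\epsilon>R+\epsilon$. Part 2 of Lemma 4 gives $\bar E(R)\le D+R'-R_0<E'+\epsilon$.
- Otherwise $R_0(\omega_1)<R'<R_0(\omega_2)$, and some mixture of the two has $R_0=R'$. Both satisfy $D+R'-R_0<E'+\epsilon$, so the mixture has $D<E'+\epsilon$. Part 1 of Lemma 4 applies to it.

Letting $\epsilon\to0$ completes the proof. ∎

We return to the BSC. Let $H_\alpha=\frac1{1-\alpha}\log(p^\alpha+(1-p)^\alpha)$, and put

$$w_s=\frac{p^{1+s}}{p^{1+s}+(1-p)^{1+s}},\qquad R(w)=1-h(w\Vert p).$$

Note that $R(w^*)=R$. Direct computation gives

$$d(w_s\Vert p)=s\,[R(w_s)-1+H_{1+s}],\qquad E_{\rm r}(R)=\sup_{s\ge0}s\,[R-1+H_{1+s}].\tag{18}$$

The slope of $E_{\rm r}$ at $R(w_s)$ is $s$, so we define the critical rate as $R_c=R(w_1)$. Finally, with $\delta*p=\delta(1-p)+(1-\delta)p$, let

$$\zeta(R)=d\big(\tfrac12\,\Vert\,h^{-1}(R)*p\big),$$

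which is positive for $R<1$.

**Corollary 1 (The value of rescue on the BSC).** *Let $0<p<1/2$ and $R<1$.*

1. *If $1-h(p)<R\le R_c$, then $E(R)=E_{\rm r}(R)$.*
2. *If $R_c\le R<R_c+\zeta(R)$, then $E(R)=R-1+H_2$.*
3. *If $R_c<R\le1-H_{\min}$, then $E(R)<E_{\rm r}(R)$.*

*All these rates lie below $R_\infty$. In particular, $R_\infty>1-H_{\min}$.*

*Proof.* Take $X$ and $\lambda$ uniform, let $Y$ differ from $X$ with probability $w$, and let $\mu=g=(1-\delta,\delta)$. The parameters are

$$D=d(w\Vert p),\quad R_0=R(w),\quad R_1=h(\delta),\quad J=h(\delta)-R(w)-d(\tfrac12\Vert\delta*p).$$

Choose $\delta$ slightly above $h^{-1}(R)$. Part 2 of Lemma 4 gives

$$\bar E(R)\le d(w\Vert p)+R-R(w)\qquad\text{whenever }R(w)\le R<R(w)+\zeta(R).\tag{19}$$

This condition persists when $R$ increases slightly, and $E\le\bar E$. So any such $R$ lies below $R_\infty$, and $E(R)=\bar E(R)$. In the other direction, eqs. (2) and (13) give $\bar E(R)\ge s[R-1+H_{1+s}]$ for $0<s\le1$.

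By eq. (18), the two bounds match in part 1 for $w=w^*=w_s$, and in part 2 for $w=w_1$ and $s=1$. For part 3, choose $s>1$ with $R-\zeta(R)<R(w_s)<R$. Eqs. (18) and (19) give

$$E(R)<d(w_s\Vert p)+s\,(R-R(w_s))=s\,[R-1+H_{1+s}]\le E_{\rm r}(R).\qquad∎$$

A confident decoding with $y_1\le y^*$ requires noise of rank at most $2^{ny^*}$, an event with exponent $E_{\rm r}(R)$. So for $R_c<R<1-H_{\min}$, all but an exponentially small fraction of the confident decodings of an optimal code are rescues.

**Example 2 (BSC continued).** For $p=0.1$ we have $H_2\approx0.286$ and $\zeta(0.88)\approx0.079$. As $\zeta$ is decreasing, part 2 covers all rates from $R_c$ to $0.88$. With part 1, this gives the last column of the table in Section I.

For any $p\le1/5$, the exponent is finite at every rate below one. To see this, take the zero word together with $2^k-1$ words of weight at least $n/2$. If zero is sent and received, then $1/S-1\le2^k4^{-n/2}\to0$. Hence $E(R)\le R+H_{\min}$.

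## V. Binary Linear Codes

The codes of Lemma 4 favor a few messages, which a linear code on a symmetric channel cannot do. We now show that this removes the gain entirely.

We drop Assumption 1. Coordinate $i$ passes through a BSC whose crossover probability $p_i\in[0,1/2]$ is known to the receiver. Every binary-input memoryless symmetric channel, including the Gaussian and erasure channels, is equivalent to this model with i.i.d. $p_i$ [18, Ch. 4]. The $p_i$ are the soft information.

The task is to extend eq. (13) to $s>1$. By Corollary 1, that extension is false for general codes. It rests on the following pointwise inequality.

**Lemma 5.** *Let $s\ge1$ and $p_i\in(0,1/2)$. Let $\rho'$ be as in eq. (12), and put $\sigma_i=\sqrt{\rho_i\rho_i'}$. Every non-zero $f:\mathbb F_2^n\to[0,\infty)$ satisfies, at every point,*

$$\big(T_{\rho'}[(T_\rho f)^{-s}]\big)^{-1/s}\ge\exp\big(T_\sigma\ln T_\sigma f\big).\tag{20}$$

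*Proof.* By continuity we may take $f>0$. First let $n=1$, and write $a=1+s$ and $\rho=\tanh\beta$. By scaling and symmetry, it suffices to evaluate at $0$ with $f(0)=1+\epsilon$, $f(1)=1-\epsilon$ and $|\epsilon|<1$. The natural logarithms of the two sides are

$$\varphi(\epsilon)=-\frac1s\ln\Big[\frac{1+\rho'}2(1+\epsilon\rho)^{-s}+\frac{1-\rho'}2(1-\epsilon\rho)^{-s}\Big],$$

$$\psi(\epsilon)=\frac{1+\sigma}2\ln(1+\epsilon\sigma)+\frac{1-\sigma}2\ln(1-\epsilon\sigma).$$

Both vanish at $\epsilon=0$. Put $x=\beta-\operatorname{artanh}(\epsilon\rho)>0$. Differentiating gives

$$\varphi'(\epsilon)=\frac{\rho\tanh ax}{1+\epsilon\rho\tanh ax}>0,\qquad\psi'(\epsilon)=\frac{\sigma^2(1-\epsilon)}{1-\epsilon^2\sigma^2}>0 .$$

Define

$$\Theta(x)=\frac{\coth ax-\rho}{\coth x-\rho}=\frac{1+\tanh(sx)\tanh(x-\beta)}{1+\tanh(sx)/\tanh x}.$$

The second form follows from $\coth z-\rho=\cosh(z-\beta)/(\sinh z\cosh\beta)$ and the addition formulas. Using $\coth x-\rho=(\coth\beta-\rho)/(1-\epsilon)$ and $\sigma^2=\rho\tanh a\beta$, we obtain

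$$\frac1{\varphi'}=1+\epsilon+\Theta(x)\frac{\coth x-\rho}\rho,\qquad\frac1{\psi'}=1+\epsilon+\Theta(\beta)\frac{\coth x-\rho}\rho .$$

For $s\ge1$, the ratio $\tanh(sx)/\tanh x$ is non-increasing, since its logarithmic derivative is

$$\frac1x\left[\frac{2sx}{\sinh2sx}-\frac{2x}{\sinh2x}\right]\le0.$$

If $\epsilon>0$, then $x<\beta$. In the second form of $\Theta(x)$, the numerator is then at most $1$ and the denominator is at least its value at $\beta$. Thus $\Theta(x)\le\Theta(\beta)$ and $\varphi'\ge\psi'$. If $\epsilon<0$, each of these comparisons is reversed. Integrating from zero gives $\varphi\ge\psi$.

For general $n$, write the two sides of eq. (20) as $\mathcal AT_\rho f$ and $\mathcal BT_\sigma f$, where

$$\mathcal Ag=(T_{\rho'}g^{-s})^{-1/s},\qquad\mathcal Bg=\exp(T_\sigma\ln g).$$

These operators are monotone and factor over coordinates. Use the index $n$ for the last coordinate and the index $<$ for the others. The operator $\mathcal B_n$ takes a weighted geometric mean of two functions, so Hölder's inequality gives $\mathcal A_<\mathcal B_ng\ge\mathcal B_n\mathcal A_<g$. Apply, in turn, the case $n=1$, this inequality, and the induction hypothesis:

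$$\mathcal A_<\mathcal A_nT_{\rho,n}T_{\rho,<}f\ \ge\ \mathcal A_<\mathcal B_nT_{\sigma,n}T_{\rho,<}f\ \ge\ \mathcal B_n\mathcal A_<T_{\rho,<}T_{\sigma,n}f\ \ge\ \mathcal B_n\mathcal B_<T_{\sigma,<}T_{\sigma,n}f.\qquad∎$$

**Proposition 3.** *Fix $p_1,\dots,p_n\in[0,1/2]$ and $s>0$. Every codebook of size $2^k$ contains a word $c^n$ with*

$$\mathbb E[S^s\mid X^n=c^n]\le2^{s(n-k)}\prod_{i=1}^n\big(p_i^{1+s}+(1-p_i)^{1+s}\big).\tag{21}$$

*For a linear code, the same bound holds for $\mathbb E[S^s]$.*

*Proof.* Both sides are continuous in the $p_i$, so assume $p_i\in(0,1/2)$. For $s\le1$ the claim follows from eq. (13).

Let $s>1$, and let $f$ be the indicator of the codebook. By eq. (12) and Lemma 5,

$$\mathbb E[S^s\mid X^n=c^n]=Z_s\,T_{\rho'}[(T_\rho f)^{-s}](c^n)\le Z_s\,2^{-s\,(T_\sigma\log T_\sigma f)(c^n)}.$$

The function $Q=2^{-k}T_\sigma f$ is a probability distribution on $\mathbb F_2^n$. Since $T_\sigma$ is symmetric,

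$$2^{-k}\sum_{c^n\in\mathcal C_n}(T_\sigma\log T_\sigma f)(c^n)=\sum_{y^n}Q\log(2^kQ)=k-H(Q)\ge k-n .$$

Some codeword attains at least this average, which proves eq. (21). For a linear code, translation by a codeword shows that the law of $S$ does not depend on the word sent. ∎

Now let the $p_i$ be i.i.d. Define

$$E_{\rm r}(R)=\sup_{s\ge0}\Big\{s(R-1)-\log\mathbb E\big[p_1^{1+s}+(1-p_1)^{1+s}\big]\Big\},$$

which agrees with eq. (18) on the BSC. Put $R_{\rm lin}=1+\log(1-\operatorname{ess\,inf}p_1)$. On the BSC this is $1-H_{\min}$.

**Corollary 2 (No gain for linear codes).** *Consider any binary-input memoryless symmetric channel and any $R\in(0,1)$. Let $P_n^{\rm lin}(R)$ be the largest value of $P(S\ge\eta)$ over linear codes of dimension $\lfloor nR\rfloor$. Then*

$$\liminf_{n\to\infty}-\frac1n\log P_n^{\rm lin}(R)\ge E_{\rm r}(R).$$

*If $R\ne R_{\rm lin}$, the limit exists and equals $E_{\rm r}(R)$.*

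*Proof.* For the inequality, average eq. (21) over the $p_i$ and apply Markov's inequality. This also settles $R>R_{\rm lin}$, where $E_{\rm r}(R)=\infty$.

Let $R<R_{\rm lin}$. Take a $k$-dimensional subspace of the kernel of a uniformly random $(n-k)\times n$ matrix. Each non-zero word lies in the kernel with probability $2^{k-n}$. Given the $p_i$ and the noise $N^n$, the competing codewords therefore have expected total likelihood at most $2^{k-n}$. With probability at least $1/2$, that total is at most $2^{k-n+1}$.

Put $U_i=1+\log P(N_i\mid p_i)$. It follows that

$$P_n^{\rm lin}(R)\ge\frac12\,P\Big(\sum_{i=1}^nU_i\ge k+1+\log\frac\eta{1-\eta}\Big).$$

The $U_i$ are i.i.d. and integrable, with essential supremum $R_{\rm lin}>R$. By Cramér's theorem [19, Thm. 2.2.3], the last probability has exponent $\sup_{s\ge0}\{sR-\log\mathbb E\,2^{sU_1}\}=E_{\rm r}(R)$. ∎

Proposition 3 also shows that the unequal treatment of messages in Lemma 4 is unavoidable.

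**Corollary 3.** *On the BSC, take any codebook of size $2^k$, any $s>0$ and any integer $0\le j\le k$. Fewer than $2^j$ codewords satisfy*

$$P(S\ge\eta\mid X^n=c^n)>\eta^{-s}\,2^{-s(j-n+nH_{1+s})}.$$

*Proof.* Otherwise, form a codebook from $2^j$ such words. Deleting the other words can only increase $S$. By Markov's inequality, every word of the new codebook would violate eq. (21) with $j$ in place of $k$. ∎

Take $j=k-\lceil n\epsilon\rceil$ for a fixed $\epsilon\in(0,R)$. Then all but a fraction $2^{-n\epsilon}$ of the messages of any code have a confident decoding exponent of at least $E_{\rm r}(R-\epsilon)$.

## VI. Conclusion

We determined the optimal exponent of confident decoding, at all rates but at most one, in two settings. The first is arbitrary codes on binary-input memoryless channels with finitely many outputs and positive transition probabilities. The second is linear codes on all binary-input memoryless symmetric channels.

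On the BSC, these results measure how far the rescue phenomenon of [1] can be taken. It does not improve the exponent for any code up to the critical rate, or for any linear code at any rate. From the critical rate to beyond $1-H_{\min}$, nonlinear codes gain from it by favoring an exponentially small fraction of their messages.

The analysis in [1] also covers noise with memory. Our converses use independence across coordinates, and Lemma 1 uses the fact that one likelihood ratio orders the outputs. Channels with memory and larger input alphabets therefore remain open.
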